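# Relaxed Connected Dominating Set Problem: A Short Proof of NP-Hardness for Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sou and Lu model a protection problem for power networks as the relaxed connected dominating set (RCDS) problem, and prove it NP-hard on planar graphs. This paper proves their theorem in a few lines, starting from planar vertex cover as they do. Placing a triangle on every edge of a connected graph gives a graph whose minimum RCDS is exactly as large as a minimum vertex cover of the original. No faces, dual graph or connecting gadgets are needed. Two independent supplements give hardness for planar bipartite graphs of maximum degree three, and a short dynamic program for graphs of small branchwidth.

## I. Introduction

The operator of a power network estimates its state from remote measurements, and a coordinated corruption of these measurements can pass unnoticed [2]. Dán and Sandberg [3] ask how few buses must be protected to exclude all such attacks. Sou and Lu [1] express this as the RCDS problem and prove that it is NP-hard even for planar graphs [1, Proposition 3]. That theorem is the subject of this paper.

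The problem is also known as *weakly connected domination* [4] and as *minimum cover spanning tree* [5], [6]. Reference [4] proves NP-hardness for general graphs. Reference [5] gives a short reduction from set cover, but it obtains connectedness from a large clique and so is not planar.

The closest earlier works are [1] and [6], which both treat planar graphs. Reference [1], following [7], subdivides the edges of a vertex cover instance, adds two nodes per face, and obtains connectedness from the dual graph. Reference [6] proves hardness for planar bipartite graphs of maximum degree four. It starts from a rectilinear drawing of a restricted planar 3-SAT formula and links variable gadgets by connector gadgets. Both constructions thus build a separate structure to keep the solution connected.

This paper shows that no such structure is needed, because the input graph already does that job. The two ingredients are known. One is the textbook triangle reduction from vertex cover to dominating set. The other is that a vertex cover of a connected graph is a weakly connected dominating set (see [8] for a comparison of the two notions). The contribution is the observation that together they prove the theorem of [1]. To my knowledge this has not been recorded, and neither has the extension to maximum degree three.

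**Outline:** Section II recalls the application. Section III defines the problem and proves the main theorem, Proposition 2. Section IV gives the dynamic program. The Appendix contains the reduction for maximum degree three. The main proof uses neither Section IV nor the Appendix.

## II. Application background

A power network is a connected simple graph $G=(V,E)$ with at least two nodes. Nodes represent buses and edges represent lines. The model of [1], [3] has two rules.

- **(A)** An undetectable attack is given by a vector $\theta\in\mathbb R^V$. It changes the measured flow from $u$ to a neighbor $v$ by a fixed nonzero multiple of $\theta_u-\theta_v$. It changes the measured injection at $u$ by the sum of the changes in the flows leaving $u$.
- **(P)** At a protected bus, neither the injection nor any incident flow may be changed.

A set $D\subseteq V$ is a ***perfect protection set*** if, with $D$ protected, no attack obeying these rules changes any measurement.

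## III. Problem formulation and complexity

### A. Relaxed connected dominating sets

A node *dominates* itself and its neighbors. A set $D\subseteq V$ is an ***RCDS*** if it dominates every node, and any two of its members are joined by a walk with no two consecutive nodes outside $D$ [1, Remark 2]. The ***RCDS problem*** asks for a smallest RCDS. Its size is denoted by $\gamma_r(G)$.

Let $G_D$ be the graph on $V$ that keeps exactly the edges with at least one end in $D$. The following restatement of the definitions is from [1]. Its proof is included for completeness.

**Proposition 1.** *A set $D$ is an RCDS if and only if $G_D$ is connected, and this holds if and only if $D$ is a perfect protection set.*

*Proof.* The walks in the definition of an RCDS are the walks of $G_D$. If $D$ is an RCDS, then $D$ lies in one component of $G_D$, and domination attaches every other node to that component. Conversely, if $G_D$ is connected, the required walks exist, and $D$ dominates because $G_D$ has no isolated node.

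An attack $\theta$ obeys (P) exactly when it is constant on each component of $G_D$. It changes nothing exactly when it is constant on $V$. The first condition forces the second exactly when $G_D$ is connected. ∎

### B. NP-hardness for planar graphs

A *vertex cover* is a node set that meets every edge. Let $\tau(G)$ be the least size of one. The only outside result needed is the one also used in [1]: *deciding whether $\tau(G)\le k$, given a planar graph $G$ and an integer $k$, is NP-complete* [9].

We may assume that $G$ is connected and has an edge. Otherwise, add a node adjacent to one node of each component and to a new leaf. This preserves planarity and raises $\tau$ by exactly one.

**Proposition 2 (main theorem).** *Deciding whether a planar graph has an RCDS of size at most $k$ is NP-hard.*

*Proof.* Let $G=(V,E)$ be a connected planar graph with an edge. Form $G'$ by keeping $G$ and adding, for each edge $e$, a node $a_e$ adjacent to the two ends of $e$. The new edges can be drawn alongside $e$, so $G'$ is planar. It suffices to show that

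$$\gamma_r(G')=\tau(G).$$

Let $C$ be a vertex cover of $G$. Then $G'_C$ contains the whole connected graph $G$, and an edge from each $a_e$ to $C$. So $G'_C$ is connected, and $C$ is an RCDS of $G'$.

Let $D$ be an RCDS of $G'$. For each edge $e$, the set $D$ dominates $a_e$, so it contains $a_e$ or an end of $e$. Replacing each $a_e\in D$ by an end of $e$ gives a vertex cover of $G$ of size at most $|D|$. ∎

For example, let $G$ be the cycle on nodes $1,\dots,6$. The cover $\{1,3,5\}$ keeps the entire cycle and attaches all six new nodes to it. The set $\{1,4\}$ dominates $G$, but in $G'$ it misses $a_{\{2,3\}}$.

**Remark 1.** The construction in [1] also has the nodes $a_e$, but it deletes the original edges. Its face nodes restore the lost connectedness, its pendant nodes force the face nodes into the solution, and the dual graph shows that this repair works. Keeping the edges removes all three steps. The two exchange arguments of [1] also disappear, since the modified set only has to be a vertex cover and need not be checked to remain an RCDS. □

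**Remark 2.** Read literally, the condition in [1, Proposition 2] requires *exactly* one outside node between successive members of $D$ on the walk. The examples there show that *at most* one is meant. Proposition 2 holds under either reading, because an edge $e$ with both ends in $C$ can be bypassed through $a_e$. □

### C. Further restrictions on the graph

The graphs constructed in [1] are bipartite, although the theorem there does not say so. A small change to the proof above gives this as well.

**Remark 3.** In $G'$, subdivide each original edge $e$ by a node $b_e$, and attach a leaf $b'_e$ to $b_e$. The resulting graph $G''$ is planar and bipartite, with the nodes $a_e,b_e$ forming one side. It satisfies $\gamma_r(G'')=\tau(G)+|E|$.

Indeed, a vertex cover together with all the $b_e$ keeps the subdivided copy of $G$ and attaches every $a_e$ and $b'_e$ to it. Conversely, an RCDS contains a node of each pair $\{b_e,b'_e\}$. Its nodes outside these pairs dominate every $a_e$, so they yield a vertex cover as before.

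Each edge of $G$ has here become a four-cycle with a leaf, the graph that [6] uses as a variable gadget. □

A separate reduction, given in the Appendix, lowers the degree bound of [6] from four to three.

**Proposition 3.** *The RCDS problem is NP-hard for planar bipartite graphs of maximum degree three.*

This bound is best possible unless P = NP. A connected graph of maximum degree at most two is a path or a cycle, and there $\gamma_r=\lfloor |V|/2\rfloor$.

## IV. Dynamic programming for small branchwidth

Reference [1] complements its hardness theorem with an algorithm that uses nine node colors. This section derives the same conclusion from the standard partition method of [11]. No novelty is claimed for the method, and tractability for bounded treewidth is known [12]. The saving comes from Proposition 1: connectedness of $G_D$ implies domination, so domination need not be tracked.

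### A. Notation

Let $G$ be connected with at least two edges. A rooted ***branch decomposition*** is a rooted binary tree whose leaves are the edges of $G$. For a tree node $t$, let $G^t=(V_t,E_t)$ be the subgraph formed by the edges at or below $t$. The ***middle set*** $\omega_t$ consists of the nodes of $V_t$ that also meet an edge outside $E_t$. It is nonempty unless $t$ is the root. The ***width*** is $w=\max_t|\omega_t|$.

For $G$ drawn on the sphere, the decomposition is ***sphere-cut*** if each non-root $t$ has a simple closed curve that meets the drawing exactly in $\omega_t$ and separates $E_t$ from $E\setminus E_t$.

### B. Procedure and running time

**Proposition 4.** *Given a branch decomposition of width $w$ with its middle sets, a minimum RCDS can be found in time $O(w^2(2w)^{2w}|E|)$. For a sphere-cut decomposition, the time is $O(w^2\,64^w|E|)$.*

The corresponding sphere-cut bound in [1] is $O(w^2\,432^w|E|)$.

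*Proof.* For non-root $t$, call $D\subseteq V_t$ *admissible* if every component of $G^t_D$ meets $\omega_t$. Its *signature* consists of the set $D\cap\omega_t$ and the partition of $\omega_t$ given by these components. At the root, call $D$ admissible if $G_D$ is connected. For each signature that occurs at $t$, store the least size of an admissible set with that signature. At a leaf, try all four subsets.

Let $t$ have children $1$ and $2$. Then

$$W:=V_1\cap V_2=\omega_1\cap\omega_2,\qquad \omega_t\cap V_i\subseteq\omega_i\quad(i=1,2).$$

Sets $D\subseteq V_t$ correspond to pairs $D_i\subseteq V_i$ that agree on $W$, and $G^t_D=G^1_{D_1}\cup G^2_{D_2}$. A component of $G^i_{D_i}$ that misses $\omega_i$ remains a component of $G^t_D$, misses $\omega_t$, and is not all of $V_t$. Hence $D$ can be admissible only if both $D_i$ are.

Suppose both are, with signatures $(S_i,P_i)$. Merge overlapping blocks of $P_1$ and $P_2$ to obtain a partition $P$ of $\omega_1\cup\omega_2$. Its blocks correspond bijectively to the components of $G^t_D$. Therefore:

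- At the root, $D$ is admissible exactly when $P$ has one block.
- Elsewhere, $D$ is admissible exactly when every block of $P$ meets $\omega_t$. Its signature is then the restriction of $(S_1\cup S_2,P)$ to $\omega_t$.
- In both cases, $|D|=|D_1|+|D_2|-|S_1\cap W|$.

So the minimum sizes at $t$ are found by trying all pairs of child signatures with $S_1\cap W=S_2\cap W$, in time $O(w^2)$ per pair. Back pointers recover an optimal set. If each tree node has at most $N$ signatures, the total time is $O(w^2N^2|E|)$.

In general $N\le 2^w w^w$. In the sphere-cut case, the components of $G^t_D$ are disjoint and lie in a disc with $\omega_t$ on its boundary. Their partition of $\omega_t$ is therefore noncrossing. Noncrossing partitions are counted by the Catalan numbers, so there are at most $4^w$ of them, and $N\le 8^w$. ∎

## V. Conclusion

A vertex cover keeps every edge, so in a connected graph it meets the relaxed connectedness requirement automatically. For this reason the ordinary triangle reduction for domination already proves the planar hardness theorem of Sou and Lu, with the optimal value unchanged.

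## Appendix: Proof of Proposition 3

A *connected vertex cover* is a vertex cover that induces a connected subgraph. Garey and Johnson [10] prove that *deciding whether a planar graph of maximum degree at most four has a connected vertex cover of size at most $k$ is NP-complete*. This problem is also the starting point of the degree-three result for connected feedback vertex set in [13]. The gadget below adapts the familiar splitting of a node into a three-node path.

Let $G=(V,E)$ be such a graph. After deleting isolated nodes and discarding trivial instances, $G$ is connected and has at least two edges. For $C\subseteq V$, let $B(C)$ be the bipartite graph on $C\cup E$ that joins $v$ to $e$ when $v\in e$. Then

$$C\text{ is a connected vertex cover}\iff B(C)\text{ is connected}.\tag{1}$$

Indeed, $C$ is a cover exactly when no $e\in E$ is isolated in $B(C)$. Moreover, paths of $B(C)$ between members of $C$ correspond to paths of the subgraph induced by $C$.

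### A. Construction

Fix a plane drawing of $G$. For a node $v$ with incident edges $e_1,\dots,e_d$ in cyclic order, build a tree $T_v$ on two nodes $y_v,z_v$ and $d$ *ports* $p_{v,e_1},\dots,p_{v,e_d}$:

- The port $x_v:=p_{v,e_1}$ is adjacent to both $y_v$ and $z_v$.
- The second and third ports, if present, are adjacent to $y_v$.
- The fourth port, if present, is adjacent to $z_v$.

For each edge $e=\{u,v\}$, add a node $b_e$ adjacent to $p_{u,e}$, to $p_{v,e}$, and to a new leaf $b'_e$.

The resulting graph $H$ has maximum degree three. It is bipartite, with the nodes $b_e,y_v,z_v$ forming one side. It is planar, because $T_v$ can be drawn in a small disc around $v$ with its outgoing edges in the order $e_1,\dots,e_d$.

### B. Correctness

We show that $G$ has a connected vertex cover of size at most $k$ if and only if $H$ has an RCDS of size at most $|E|+|V|+k$.

Given a connected vertex cover $C$, take

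$$D=\{b_e:e\in E\}\cup\{y_v,z_v:v\in C\}\cup\{x_v:v\notin C\},$$

which has size $|E|+|V|+|C|$. The graph $H_D$ contains all edges at each $b_e$ and all paths $y_vx_vz_v$. So every node is connected to some $b_e$. For $v\in C$ it contains all of $T_v$, which connects the nodes $b_e$ with $v\in e$. By (1), all the $b_e$ lie in one component. Hence $D$ is an RCDS.

Conversely, let $D$ be an RCDS of $H$. It meets each pair $\{b_e,b'_e\}$. All neighbors of $y_v$ and $z_v$ lie in $T_v$, and only $x_v$ dominates both. So $D\cap V(T_v)$ either equals $\{x_v\}$ or has at least two nodes. Let $C$ be the set of $v$ for which it has at least two. Then $|D|\ge |E|+|V|+|C|$.

For $v\notin C$, the only edges of $T_v$ in $H_D$ are $\{x_v,y_v\}$ and $\{x_v,z_v\}$, and these connect no two distinct ports. A path of $H_D$ between two nodes $b_e,b_f$ can therefore cross $T_v$ only when $v\in C$. Since $H_D$ is connected, all of $E$ lies in one component of $B(C)$. Every member of $C$ has a neighbor in $E$, so $B(C)$ is connected. By (1), $C$ is a connected vertex cover. ∎
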